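\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calJ}{\mathcal{J}}

\title{\bf Blurring Mean Shift with Random Partitions:\\
Convergence and Polynomial Iteration Bounds for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper carries the convergence theorem of Morimoto, Chen, Huang and Tsay for blurring functional mean shift from the full-data update to the stochastic update, in which the sample is split at random at every iteration, and makes the theorem quantitative.
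The results hold in any Hilbert space, for every subset size, and for every bandwidth schedule bounded away from zero.
The contributions are:
(1) a family of exponential moments that decrease along every realization of the algorithm;
(2) an explicit geometric rate of almost sure convergence to separated modes;
(3) for $n$ curves in a ball of fixed radius, a bound polynomial in $n$ on the expected number of iterations at which the sample is not clustered, where the general theory of averaging systems gives an exponential bound; and
(4) the exact worst-case order of this number, $n^2$, when the subset size and the tolerance are also fixed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Blurring mean shift clusters a sample by repeatedly replacing each observation with a kernel-weighted average of the current observations \citep{fukunaga,cheng}.
Its convergence in Euclidean space was studied by \citet{chen} and by \citet{yamasaki}, who obtained an ascent property and asymptotic rates for a wide class of kernels.
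One iteration requires all pairwise distances.
To reduce this cost, \citet{shiu} split the sample at random at every iteration and average only within the subsets.
The same device is known for particle systems as the random batch method \citep{jin}.

\citet{morimoto} developed both versions for curves in a Hilbert space, under the name blurring functional mean shift (BFMS).
Their main theorem concerns the full-data update with a fixed Gaussian kernel truncated at distance $\tau$.
It asserts that an average surrogate density increases, that every curve converges, that the limits are modes, and that distinct limits are at least $\tau$ apart.
Their large-scale computations, however, use the stochastic update.
For that update they prove a one-step law of large numbers and leave the convergence theory as an open problem.

Earlier works on averaging systems give part of an answer.
The existence of the limits follows from \citet{lorenz}, and their separation can be deduced from \citet[Theorem~1]{touri}.
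Neither result bounds the number of iterations.
For $n$ agents in the unit interval with nonzero weights at least $\alpha$, \citet{chazelle} bounds the number of steps that use an edge longer than $\epsilon$ by $O(\alpha^{-1}\log(1/\epsilon))^{n-1}$.
This applies to stochastic BFMS coordinate by coordinate, but it is exponential in $n$ even for bounded data.

Polynomial bounds are known under more structure.
The full-data update with a flat kernel is the model of \citet{hk}.
It terminates in polynomial time \citep{bbcn}, and \citet{martinsson} proved the bound $O(n^4)$ in every dimension.
These proofs use a monotone energy summed over pairs.
\citet{bs} extended the energy method to changing networks in which two interacting points stay linked for as long as they stay within range.
Random partitions break such links all the time.
If the subsets have two elements, the update is a symmetric pairwise average as in \citet{deffuant}, and the variance can replace the energy.
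From size three on, the averaging matrices need not be doubly stochastic and this argument is lost as well.
For a different randomization, which moves one point at a time using the whole sample, \citet{trigano} prove almost sure clustering without an iteration bound.
We know of no earlier subexponential bound for random partitions with a general subset size.

In this paper we use a different monotone quantity.
Within a subset, points that are close together all interact, so the averaging matrix is nearly doubly stochastic at short range.
We show that the remaining imbalance is paid for by the variance that the averaging removes.
As a result, $\sum_i\exp(\beta\|f_i-c\|^2/\tau^2)$ is nonincreasing for \emph{every} center $c$, with a constant $\beta$ that depends only on the kernel and the subset size.

The contributions can be summarized as follows.
\begin{enumerate}
\item
We prove this monotonicity for every sequence of partitions and bandwidths.
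It replaces the monotonicity of the average surrogate density, which can fail for the truncated Gaussian kernel (Remark~\ref{rmk:density}).
\item
We extend the other three assertions of the theorem of \citet{morimoto} to the stochastic update, and add an explicit convergence rate.
\item
For data in a ball of radius $R\tau$, we bound the expected number of iterations at which the sample is not clustered to tolerance $\epsilon$.
For a given kernel the bound is $(nR)^{O(R^2)}\log(\tau/\epsilon)$, uniformly in the subset size and the dimension.
\item
When $R$, $\epsilon$ and the subset size are fixed, we improve the bound to $O(n^2)$ and show that this order is attained.
\end{enumerate}

Section~\ref{sec:method} describes the algorithm, Section~\ref{sec:conv} states the results, and Section~\ref{sec:concl} discusses what remains open.
The proofs are in the Appendix, with three one-step estimates in Part~\ref{app:A} and the remaining arguments in Part~\ref{app:B}.

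\section{Methodology}\label{sec:method}

\subsection{The mean shift operator and the surrogate density}

We follow the formulation of \citet{morimoto}.
Let $\Hs$ be a real Hilbert space, for example $L^2([0,1])$, and let $F=\{f_i\}_{i=1}^n$ be a sample in $\Hs$ with $n\ge2$.
For a kernel $K_h$ and an index set $\calJ$, the surrogate density and the mean shift operator are
\[
\rho_h(f\mid F)=\frac1n\sum_{j=1}^nK_h(\|f-f_j\|),
\qquad
\calM_h(f\mid\{f_j\}_{j\in\calJ})
=\frac{\sum_{j\in\calJ}K_h(\|f-f_j\|)f_j}{\sum_{j\in\calJ}K_h(\|f-f_j\|)}.
\]
The main example is the truncated Gaussian kernel
\begin{equation}\label{eq:gauss}
K_h(r)=\frac1{\sqrt{2\pi}\,h}\,e^{-r^2/2h^2}\,\mathbf 1(r\le\tau).
\end{equation}

\subsection{The stochastic algorithm}

Fix positive subset sizes $n_1,\dots,n_m$ with sum $n$, and assume that $s=\max_k n_k\ge2$.
Set $f_i^{(0)}=f_i$, and repeat the first two steps below for $\nu=0,1,2,\dots$.
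\begin{itemize}
\item
{\bf Step 1: Splitting.}
Independently of the past, draw a uniformly random partition of $\{1,\dots,n\}$ into subsets of these sizes.
Let $\calJ^{(\nu)}(i)$ be the subset containing $i$.
\item
{\bf Step 2: Averaging.}
With a bandwidth $h_\nu$, which may depend on the earlier iterations, set
\begin{equation}\label{eq:update}
f_i^{(\nu+1)}=\calM_{h_\nu}\bigl(f_i^{(\nu)}\mid\{f_j^{(\nu)}\}_{j\in\calJ^{(\nu)}(i)}\bigr),
\qquad i=1,\dots,n.
\end{equation}
\item
{\bf Step 3: Clusters.}
A \emph{cluster} is a maximal set of indices whose curves have the same limit.
\end{itemize}
The choice $m=1$ gives the full-data algorithm.
We write $F^{(\nu)}=\{f_i^{(\nu)}\}_{i=1}^n$.
Two given indices share a subset with probability
\[
p=\sum_{k=1}^m\frac{n_k(n_k-1)}{n(n-1)}\ \ge\ \frac2{n^2},
\]
and $p=(s-1)/(n-1)$ when the sizes are equal.
For $k\ge2$, let $\mu_k$ be the expected number of subsets that meet a given set of $k$ indices, and put
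\[
\lambda_k=\frac{\mu_k-1}{k-1}.
\]

\subsection{Counting the iterations}

Indices $i$ and $j$ are \emph{neighbors} at iteration $\nu$ if $\|f_i^{(\nu)}-f_j^{(\nu)}\|\le\tau$, whether or not they share a subset.
A \emph{component} is a connected component of the neighbor graph.
Its \emph{diameter} is the largest distance in $\Hs$ between two of its curves.

For $0<\epsilon\le\tau/2$, call iteration $\nu$ \emph{$\epsilon$-unresolved} if
\[
\epsilon<\|f_i^{(\nu)}-f_j^{(\nu)}\|\le\tau\quad\text{for some } i,j,
\]
and let $\calN_\epsilon$ be the total number of such iterations.
At any other iteration the neighbor relation is transitive, so the sample consists of groups of diameter at most $\epsilon$ that are more than $\tau$ apart.
Thus an iteration is $\epsilon$-unresolved exactly when some component has diameter greater than $\epsilon$.
The first clustered configuration appears no later than iteration $\calN_\epsilon$.

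\section{Convergence analysis}\label{sec:conv}

\subsection{Main convergence theorem}

Write $w_\nu(r)=K_{h_\nu}(r)/K_{h_\nu}(0)$.
We assume that, for some $\Lambda\ge1$ and all $\nu$,
\begin{equation}\label{eq:cond}
\frac1{1+(\Lambda-1)r^2/\tau^2}\le w_\nu(r)\le1\quad(0\le r\le\tau),
\qquad w_\nu(r)=0\quad(r>\tau).
\end{equation}
By convexity of the exponential function, the kernel \eqref{eq:gauss} satisfies \eqref{eq:cond} with $\Lambda=\exp(\tau^2/2h_*^2)$ whenever $h_\nu\ge h_*>0$.
The flat kernel satisfies it with $\Lambda=1$.
Define
\[
\beta=s\bigl(2\Lambda+8\log(4s)\bigr),
\qquad
\Phi_c(F)=\sum_{i=1}^n\exp\bigl(\beta\|f_i-c\|^2/\tau^2\bigr)\quad(c\in\Hs).
\]

\begin{thm}[Convergence of stochastic BFMS]\label{thm:main}
Assume \eqref{eq:cond}, and let the data lie in a closed ball of radius $R\tau$ with $R\ge1$.
\renewcommand{\labelenumi}{(\Alph{enumi})}
\begin{enumerate}
\item
{\bf Monotone decrease of exponential moments.}
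For every sequence of partitions, every $c\in\Hs$ and every $\nu$,
\[
\Phi_c(F^{(\nu)})-\Phi_c(F^{(\nu+1)})
\ge\frac1{4s\tau^2}\sum_{i=1}^n\|f_i^{(\nu+1)}-f_i^{(\nu)}\|^2 .
\]

\item
{\bf Convergence and its rate.}
For every sequence of partitions, each $f_i^{(\nu)}$ converges in norm to a limit $f_i^{(\infty)}$.
Almost surely, a curve that forms a cluster by itself is eventually constant, and a curve in a cluster of size $k\ge2$ satisfies
\[
\limsup_{\nu\to\infty}\|f_i^{(\nu)}-f_i^{(\infty)}\|^{2/\nu}
\le\lambda_k\le\min\Bigl\{1-p,\ \frac{m-1}{k-1}\Bigr\}.
\]

\item
{\bf The limits are modes.}
Suppose that the kernel is \eqref{eq:gauss} and that $h_\nu\to h\in(0,\infty)$.
Almost surely, for every $i$ in a cluster of size $k$ and every $g\in\Hs$, the first two G\^ateaux derivatives of $\rho_{h_\nu}(\cdot\mid F^{(\nu)})$ at $f_i^{(\nu)}$ exist for large $\nu$ and satisfy
\[
\delta\rho_{h_\nu}(f_i^{(\nu)}\mid F^{(\nu)})[g]\to0,
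\qquad
\delta^2\rho_{h_\nu}(f_i^{(\nu)}\mid F^{(\nu)})[g,g]\to-\frac{k\,\|g\|^2}{\sqrt{2\pi}\,nh^3}.
\]

\item
{\bf Separation of the clusters.}
Almost surely, the components coincide with the clusters for all large $\nu$, and distinct limits are at least $\tau$ apart.

\item
{\bf Number of unresolved iterations.}
For $0<\epsilon\le\tau/2$, both of the following bounds hold:
\begin{align}
\E\,\calN_\epsilon&\le\frac{2sn}{p}\,e^{\beta R^2}\Bigl(\frac\tau\epsilon\Bigr)^2,\label{eq:first}\\
\E\,\calN_\epsilon&\le\Gamma^{\,8R^2+2}\log\frac\tau\epsilon,
\qquad\text{where}\quad\Gamma=\frac{175\,s\beta^3n^4R^2}{p^2}.\label{eq:second}
\end{align}
\end{enumerate}
\end{thm}

For $m=1$ and the kernel \eqref{eq:gauss} with constant bandwidth, parts (B)--(D) contain parts (B)--(D) of \citet[Theorem~1]{morimoto}.
As explained in Section~\ref{sec:intro}, existence and separation of the limits can also be obtained from the general theory of averaging.
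The new content is (A), the rate in (B), and (E).

Since $s\le n$ and $p\ge2/n^2$, we have $\Gamma\le(n\Lambda R)^{O(1)}$ with an absolute exponent.
For data in a fixed ball, \eqref{eq:second} is therefore polynomial in $n$ whatever the subset size.
For equal subset sizes, \eqref{eq:first} gives
\begin{equation}\label{eq:quad}
\E\,\calN_\epsilon\le4e^{\beta R^2}(\tau/\epsilon)^2\,n^2,
\end{equation}
where $\beta$ does not depend on $n$.
Summing (A) over $\nu$ also shows that a fraction $\alpha$ or more of the curves can move by at least $\epsilon$ in at most $4se^{\beta R^2}\tau^2/(\alpha\epsilon^2)$ iterations.
For fixed $s$, this number is independent of the sample size.

\begin{rmk}[the average surrogate density]\label{rmk:density}
Part (A) of \citet[Theorem~1]{morimoto} states that $n^{-1}\sum_i\rho_h(f_i^{(\nu)}\mid F^{(\nu)})$ is nondecreasing under the full-data update.
If $\rho_h$ is formed with the discontinuous kernel \eqref{eq:gauss}, this can fail; an example is given in Section~\ref{app:example}.
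The statement is correct once the jump is removed, that is, with $(K_h-K_h(\tau))_+$ in place of $K_h$ in the density.
It is then the ascent property of \citet{yamasaki}.
\end{rmk}

\begin{rmk}[bandwidth schedules]
The bandwidths need not be monotone, and they need not converge except in part (C).
The theorem can also be applied from any starting iteration, because the curves stay in the convex hull of the data.
For the schedule of \citet{morimoto}, one may take $\Lambda=12$ from iteration 20 on.
\end{rmk}

\subsection{Sharpness of the quadratic bound}

The next result shows that the power of $n$ in \eqref{eq:quad} cannot be lowered.
It also explains why we count the unresolved iterations instead of bounding the last one.

\begin{prop}[Lower bound]\label{prop:lower}
Let $\Hs=L^2([0,1])$ and $n\ge3$, and use the kernel \eqref{eq:gauss} with any deterministic bandwidths $h_\nu\ge h_*>0$.
For every $T\ge0$ there are data in a ball of radius $\tau$ such that, for all $0<\epsilon\le\tau/2$,
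\[
\E\,\calN_\epsilon\ge\frac{\lfloor n/3\rfloor}{3p},
\]
and almost surely some iteration later than $T$ is $\epsilon$-unresolved.
\end{prop}

For equal subset sizes the lower bound is $\lfloor n/3\rfloor(n-1)/(3(s-1))$.
Hence, for fixed $s\ge2$, $R\ge1$, $\epsilon$ and bandwidth schedule, the supremum of $\E\,\calN_\epsilon$ over samples in a ball of radius $R\tau$ in $L^2([0,1])$ is $\Theta(n^2)$ as $n\to\infty$ through multiples of $s$.

\section{Conclusion}\label{sec:concl}

We have shown that BFMS with random partitions converges geometrically to separated modes for every subset size.
On bounded data it is clustered at all but polynomially many iterations in expectation, and for a fixed subset size the worst-case order is quadratic.

The constants are large, so the bounds describe growth in $n$ and are not estimates of practical running time.
The degree of the polynomial in \eqref{eq:second} grows with $R$, and we do not know whether a bound polynomial in both $n$ and $R$ holds for all subset sizes.
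For the full-data update with a flat kernel, the energy method already gives such a bound.
Finally, our results do not assert that the stochastic and full-data algorithms produce the same clusters.

\appendix

\section{One-step estimates}\label{app:A}

Throughout the Appendix we rescale and translate so that $\tau=1$ and $\|f_i\|\le R$.
All iterates lie in the convex hull of the data, which is a compact subset of this ball.
Let $\calF_\nu$ denote the history before the partition of iteration $\nu$ is drawn.

When one iteration is under discussion, we write $x_i=f_i^{(\nu)}$, $x_i^+=f_i^{(\nu+1)}$ and $r_{ij}=\|x_i-x_j\|$.
Let $w_{ij}=w_\nu(r_{ij})$ if $i$ and $j$ share a subset, and $w_{ij}=0$ otherwise.
Then
\[
x_i^+=\sum_jP_{ij}x_j,\qquad P_{ij}=\frac{w_{ij}}{d_i},\qquad d_i=\sum_jw_{ij}\in[1,s].
\]
Define
\[
U_i=\sum_jP_{ij}r_{ij}^2,\qquad
V_i=\sum_jP_{ij}\|x_j-x_i^+\|^2,\qquad
\ell_i=\max\{r_{ij}:w_{ij}>0\}.
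\]
Note that $\|x_i^+-x_i\|\le\ell_i\le1$, and that for every $c\in\Hs$
\begin{equation}\label{eq:var}
\sum_jP_{ij}\|x_j-c\|^2=\|x_i^+-c\|^2+V_i.
\end{equation}

\begin{lem}[Decrease of exponential moments]\label{lem:key}
Let $I$ be a union of components.
For every partition and every $c\in\Hs$,
\[
\sum_{i\in I}e^{\beta\|x_i^+-c\|^2}
\le\sum_{j\in I}\Bigl(1-\frac{\ell_j^2}{4s}\Bigr)e^{\beta\|x_j-c\|^2}.
\]
\end{lem}

\begin{proof}
Put
\[
\xi_{ij}=(\Lambda-1)U_i+\ell_i^2\,\mathbf 1(i=j)+2\log(4s)\,\mathbf 1(r_{ij}>1/2).
\]
We shall prove that
\begin{equation}\label{eq:rowcol}
\sum_jP_{ij}\xi_{ij}\le\beta V_i\quad\text{for all }i,
\qquad
\sum_iP_{ij}e^{-\xi_{ij}}\le1-\frac{\ell_j^2}{4s}\quad\text{for all }j.
\end{equation}
The first of these inequalities, \eqref{eq:var} and Jensen's inequality give
\[
e^{\beta\|x_i^+-c\|^2}
\le\exp\Bigl(\sum_jP_{ij}\bigl(\beta\|x_j-c\|^2-\xi_{ij}\bigr)\Bigr)
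\le\sum_jP_{ij}e^{-\xi_{ij}}e^{\beta\|x_j-c\|^2}.
\]
For $i\in I$, only indices $j\in I$ contribute.
Summing over $i\in I$ and using the second inequality in \eqref{eq:rowcol} then proves the lemma.

\emph{Rows.}
Keeping only the terms with $k=i$ or $l=i$ in $V_i=\frac12\sum_{k,l}P_{ik}P_{il}r_{kl}^2$ gives $V_i\ge P_{ii}U_i\ge U_i/s$.
If $k$ attains the maximum defining $\ell_i$, then $w_{ik}\ge1/\Lambda$, so $P_{ii}\ell_i^2\le\Lambda P_{ik}r_{ik}^2\le\Lambda U_i$.
Also $\sum_jP_{ij}\mathbf 1(r_{ij}>1/2)\le4U_i$.
Therefore
\[
\sum_jP_{ij}\xi_{ij}\le\bigl(2\Lambda+8\log(4s)\bigr)U_i\le\beta V_i.
\]

\emph{Columns.}
Fix $j$, and let $D$ be the set of indices $i$ in the subset of $j$ with $r_{ij}\le1/2$.
Any $i,k\in D$ share a subset and have $r_{ik}\le1$, so \eqref{eq:cond} gives $1\le w_{ik}(1+(\Lambda-1)r_{ik}^2)$.
Summing over $k\in D$, we obtain
\[
|D|\le d_i\bigl(1+(\Lambda-1)U_i\bigr)\le d_i\,e^{(\Lambda-1)U_i},\qquad i\in D.
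\]
Thus $P_{ij}e^{-(\Lambda-1)U_i}\le1/|D|$ for $i\in D$.
Since $j\in D$, $|D|\le s$ and $1-e^{-u}\ge u/2$ on $[0,1]$,
\[
\sum_{i\in D}P_{ij}e^{-\xi_{ij}}\le\frac{|D|-1+e^{-\ell_j^2}}{|D|}\le1-\frac{\ell_j^2}{2s}.
\]
If $P_{ij}>0$ for some $i\notin D$, then $\ell_j\ge r_{ij}>1/2$.
There are at most $s$ such indices, and each contributes at most $(4s)^{-2}$.
Their total contribution is then at most $1/(16s)\le\ell_j^2/(4s)$.
This proves \eqref{eq:rowcol}.
\end{proof}

The next lemma says that an outside curve cannot land close to a small component in a single step.

\begin{lem}[Small components]\label{lem:land}
Let $C$ be a component of diameter at most $d$, where $0<d\le1/6$.
If $k\in C$ and $i\notin C$, then $\|x_i^+-x_k^+\|>d$.
Consequently, if all components have diameter at most $d$ at two consecutive iterations, then the components at these iterations are the same.
\end{lem}

\begin{proof}
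The point $z=x_k^+$ lies in the convex hull of the curves in $C$, so $\|x_j-z\|>1-d$ for all $j\notin C$.
Row $i$ of $P$ is supported outside $C$.
Suppose that $\|x_i^+-z\|\le d$.
Then \eqref{eq:var} with $c=z$ gives $V_i>(1-d)^2-d^2=1-2d$.
Also $\|x_i^+-x_i\|>1-2d$, so \eqref{eq:var} with $c=x_i$ gives $V_i<1-(1-2d)^2\le4d$.
Together these imply $d>1/6$, a contradiction.

For the last assertion, note that the curves in $C$ still have diameter at most $d$ after the update, so they lie in one component.
By the first assertion, that component contains no other index.
\end{proof}

\begin{lem}[Contraction within a component]\label{lem:contract}
For an index set $C$, let $\sigma_C^2(\nu)$ be the sum of the squared distances of the curves $f_i^{(\nu)}$, $i\in C$, from their mean.
If at iteration $\nu$ the set $C$ is a component of size $k\ge2$ and diameter at most $d\le1$, then
\[
\E\bigl[\sigma_C^2(\nu+1)\mid\calF_\nu\bigr]\le\bigl(\sqrt{\lambda_k}+\Lambda d^2\bigr)^2\sigma_C^2(\nu).
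\]
Moreover, $\lambda_k\le\min\{1-p,(m-1)/(k-1)\}$.
\end{lem}

\begin{proof}
Let $k\times k$ matrices act on $x=(x_i)_{i\in C}\in\Hs^k$, and restrict $P$ to $C$.
Let $J$ be the orthogonal projection that averages over $C$, and let $\Pi$ be the one that averages over the intersection of $C$ with each subset.
Then $\sigma_C(\nu)=\|(\mathrm{Id}-J)x\|$ and $J\Pi=\Pi J=PJ=J$.

On an intersection of size $b$, all weights lie in $[(1+\Lambda d^2)^{-1},1]$, and hence $|P_{ij}-1/b|\le\Lambda d^2/b$.
The block-diagonal matrix $P-\Pi$ therefore has operator norm at most $\Lambda d^2$.
Since $(P-\Pi)J=0$,
\[
\sigma_C(\nu+1)=\|(\mathrm{Id}-J)Px\|\le\|(\Pi-J)x\|+\Lambda d^2\sigma_C(\nu).
\]
The matrix $\E\Pi$ is invariant under permutations of $C$, fixes constant vectors, and has trace $\mu_k$.
So $\E\Pi=J+\lambda_k(\mathrm{Id}-J)$.
As $\Pi-J$ is an orthogonal projection, $\E[\|(\Pi-J)x\|^2\mid\calF_\nu]=\lambda_k\sigma_C^2(\nu)$.
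Minkowski's inequality gives the first assertion.

Clearly $\mu_k\le m$.
Next list the elements of $C$ in any order.
Each element after the first lies in a subset not met by the earlier ones with probability at most $1-p$.
Hence $\mu_k\le1+(k-1)(1-p)$.
\end{proof}

\section{Technical proofs}\label{app:B}

\subsection{Theorem~\ref{thm:main}(A) and the bound \eqref{eq:first}}

Lemma~\ref{lem:key} with $I=\{1,\dots,n\}$ gives
\[
\Phi_c(F^{(\nu)})-\Phi_c(F^{(\nu+1)})\ge\frac1{4s}\sum_j\ell_j^2.
\]
This implies (A), because $\|x_j^+-x_j\|\le\ell_j$.
Taking $c=0$, we see that the sum of $\sum_j\ell_j^2$ over all iterations is at most $4sne^{\beta R^2}$.

At an $\epsilon$-unresolved iteration, choose a pair with $\epsilon<r_{ij}\le1$ before the partition is drawn.
With probability $p$ the pair shares a subset, and then $\ell_i,\ell_j>\epsilon$.
Hence $2p\epsilon^2\,\E\calN_\epsilon\le4sne^{\beta R^2}$, which is \eqref{eq:first}.
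\qed

\subsection{Theorem~\ref{thm:main}(B)--(D)}

\emph{Existence of the limits.}
Fix a sequence of partitions.
By (A), all subsequential limits $F$ of $F^{(\nu)}$ give the same function
\[
c\mapsto e^{-\beta\|c\|^2}\Phi_c(F)=\sum_ie^{\beta\|f_i\|^2}e^{-2\beta\langle c,f_i\rangle}.
\]
The functions $c\mapsto e^{-2\beta\langle c,v\rangle}$ with distinct $v$ are linearly independent, so this function determines $F$ up to the order of its entries.
There are thus finitely many subsequential limits.
The sequence lies in a compact set, and its increments tend to zero by (A).
It therefore converges.

\emph{Part (D).}
By \eqref{eq:first}, almost surely $\calN_\epsilon<\infty$ for every $\epsilon$.
The largest diameter of a component therefore tends to zero, and by Lemma~\ref{lem:land} the components are eventually constant.
Curves in the same final component have the same limit.
Curves in different final components eventually stay more than $1$ apart, so their limits are at least $1$ apart.
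This proves (D), and shows that a curve forming a cluster by itself eventually stops moving.

\emph{The rate.}
Fix a set $C$ of $k\ge2$ indices, an integer $\nu_0$, and rational numbers $d\in(0,1]$ and $\gamma>\gamma_0:=(\sqrt{\lambda_k}+\Lambda d^2)^2$.
Let $\Omega_\nu$ be the event that $C$ is a component of diameter at most $d$ at each of the iterations $\nu_0,\dots,\nu$.
Lemma~\ref{lem:contract} gives $\E[\sigma_C^2(\nu)\mathbf 1_{\Omega_\nu}]\le k\gamma_0^{\nu-\nu_0}$.
Hence $\sum_{\nu\ge\nu_0}\gamma^{-\nu}\sigma_C^2(\nu)\mathbf 1_{\Omega_\nu}<\infty$ almost surely, simultaneously for the countably many choices of $C,\nu_0,d,\gamma$.

If $C$ is a cluster, then by (D) there is for each $d$ a $\nu_0$ for which all the events $\Omega_\nu$ occur.
It follows that $\limsup_\nu\sigma_C(\nu)^{2/\nu}\le\lambda_k$.
For large $\nu$, the limit of the cluster lies in the convex hull of its current curves.
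So $\|f_i^{(\nu)}-f_i^{(\infty)}\|^2\le2\sigma_C^2(\nu)$ for $i\in C$, which completes (B).

\emph{Part (C).}
Let $C$ be the cluster of $i$.
For large $\nu$ we have $r_{ij}<1$ for $j\in C$ and $r_{ij}>1$ for $j\notin C$.
Near $x_i$, the surrogate density is then a sum of untruncated Gaussians over $C$, and its derivatives at $x_i$ are
\[
\frac1{nh_\nu^2}\sum_{j\in C}K_{h_\nu}(r_{ij})\langle x_j-x_i,g\rangle
\quad\text{and}\quad
\frac1{nh_\nu^2}\sum_{j\in C}K_{h_\nu}(r_{ij})\Bigl(\frac{\langle x_j-x_i,g\rangle^2}{h_\nu^2}-\|g\|^2\Bigr).
\]
Since $r_{ij}\to0$ for $j\in C$, they have the stated limits.
\qed

\subsection{The polynomial bound \eqref{eq:second}}

We cut the ball into thin shells and work inward.
While the outer shells contain only small components, activity in the next shell forces a decrease in one of at most $n$ exponential moments, and the logarithm of each has a short range.
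The idea of forcing progress at an extreme point is familiar from the Hegselmann--Krause model \citep{bbcn}.

Put $\eta=\sqrt p/(4R\beta)$, so that
\begin{equation}\label{eq:eta}
2\eta\le\tfrac16,\qquad 4R\beta\eta\le1,\qquad \Lambda(2\eta)^2\le p/4 .
\end{equation}
Call a component \emph{tight} if its diameter is at most $2\eta$, and call an index \emph{loose} if its component is not tight.
The \emph{height} of $i$ is $\|x_i\|^2$.
For an integer $q\ge0$, an iteration is \emph{$q$-active} if some loose index has height greater than $R^2-q/8$.
Let $N_q$ be the number of $q$-active iterations.
Then $N_0=0$, and $N_Q=\calN_{2\eta}$ for $Q=\lfloor8R^2\rfloor+1$.
Steps 1--3 below prove that
\begin{equation}\label{eq:rec}
\E N_{q+1}+1\le\Gamma\,(\E N_q+1),\qquad0\le q<Q.
\end{equation}
Fix such a $q$ and write $H=R^2-q/8$.

\medskip\noindent
\textbf{Step 1: Separating the lower curves.}
The iterations that are not $q$-active form at most $N_q+1$ maximal intervals.
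For $\nu$ in such an interval, let $I_\nu$ be the union of the components all of whose members have height at most $H$.
Every loose index belongs to $I_\nu$, so the components outside $I_\nu$ are tight.

We claim that $I_\nu\subseteq I_{\nu+1}$ when $\nu+1$ is in the same interval.
By convexity, all members of $I_\nu$ have height at most $H$ at iteration $\nu+1$.
Suppose that at that iteration some $i\in I_\nu$ shares a component with an index $k$ of height greater than $H$.
This component is tight, so $\|x_i^+-x_k^+\|\le2\eta$.
But $k\notin I_\nu$, so at iteration $\nu$ the index $k$ belonged to a tight component not containing $i$.
This contradicts Lemma~\ref{lem:land} and proves the claim.

Each interval therefore contains at most $n$ maximal subintervals on which $I_\nu$ is a constant nonempty set.
We call them \emph{stretches}.
Consider a stretch with $I_\nu=I$, and let $z_j$, $j\in I$, be the positions of the curves at its first iteration.
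During the stretch the curves indexed by $I$ stay in the convex hull of the $z_j$.
By Lemma~\ref{lem:key} with $c=-z_j$, each of the quantities
\[
\Psi_j=\sum_{k\in I}\exp\bigl(\beta\|x_k+z_j\|^2\bigr),\qquad j\in I,
\]
is nonincreasing during the stretch.

\medskip\noindent
\textbf{Step 2: Forcing a decrease.}
Call an iteration a \emph{trial} if it is $(q+1)$-active but not $q$-active.
A trial lies in a stretch, and it has a loose index $i\in I$ with $\|x_i\|^2>H-1/8$.
Write $x_i=\sum_{j\in I}\alpha_jz_j$ as a convex combination.
Then
\[
\sum_j\alpha_j\|z_j-x_i\|^2=\sum_j\alpha_j\|z_j\|^2-\|x_i\|^2<\tfrac18 .
\]
Choose $j\in I$ with $\|x_i-z_j\|^2<1/8$, and \emph{assign} the trial to $j$.

Let $M_j=2H+2\|z_j\|^2$.
By the parallelogram law,
\[
G(x):=\|x+z_j\|^2=M_j-2(H-\|x\|^2)-\|x-z_j\|^2.
\]
Let $a\in I$ maximize $G(x_a)$.
Then
\[
M_j-\tfrac38<G(x_i)\le G(x_a)\le M_j-\|x_a-z_j\|^2.
\]
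This has two consequences.
The first is that
\begin{equation}\label{eq:range}
\beta M_j-\tfrac38\beta<\log\Psi_j\le\beta M_j+\log n.
\end{equation}
The second is that $r_{ai}<\sqrt{3/8}+\sqrt{1/8}<1$.
So $a$ is in the component of $i$, and is loose.

Next we find indices $k,l\in I$ with
\begin{equation}\label{eq:kl}
r_{ak}\le\eta,\qquad\eta<r_{kl}\le1.
\end{equation}
The component of $a$ has diameter greater than $2\eta$, so it contains neighbors $k,l$ with $r_{ak}\le\eta<r_{al}$.
If $r_{al}\le1$, replace $k$ by $a$.
Otherwise $r_{kl}>1-\eta>\eta$.
In both cases \eqref{eq:kl} holds.

The function $G$ is $4R$-Lipschitz on the ball of radius $R$.
By \eqref{eq:eta} and \eqref{eq:kl},
\[
e^{\beta G(x_k)}\ge e^{-1}e^{\beta G(x_a)}\ge\Psi_j/(en).
\]
Call the trial a \emph{success} if $k$ and $l$ share a subset.
In that case $\ell_k>\eta$, and Lemma~\ref{lem:key} shows that $\log\Psi_j$ decreases by at least
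\[
\Delta=\frac{\eta^2}{4esn}=\frac{p}{64e\,snR^2\beta^2}.
\]
The indices $i,j,a,k,l$ can be chosen by a fixed rule from the history $\calF_\nu$.
Given that history, a trial is thus a success with probability $p$.

\medskip\noindent
\textbf{Step 3: Counting.}
Within a stretch, $\Psi_j$ is nonincreasing and satisfies \eqref{eq:range} at every trial assigned to $j$.
The number of successes assigned to $j$ in that stretch is therefore at most
\[
1+\frac{\log n+3\beta/8}{\Delta}\le\frac{n\beta}{\Delta}.
\]
There are at most $n$ values of $j$ and at most $n(N_q+1)$ stretches.
So every realization has at most $(N_q+1)n^3\beta/\Delta$ successes.
The expected number of successes is $p$ times the expected number of trials, and $N_{q+1}$ is $N_q$ plus the number of trials.
Hence
\[
\E N_{q+1}+1\le(\E N_q+1)\Bigl(1+\frac{64e\,s\beta^3n^4R^2}{p^2}\Bigr).
\]
Since $64e<174$, this proves \eqref{eq:rec}.
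Iterating it gives
\begin{equation}\label{eq:coarse}
\E\calN_{2\eta}+1\le\Gamma^{\,8R^2+1}.
\end{equation}

\medskip\noindent
\textbf{Step 4: Passing to an arbitrary tolerance.}
The iterations at which all components are tight form at most $\calN_{2\eta}+1$ maximal intervals, each of which starts at a stopping time.
Within such an interval the components do not change, by Lemma~\ref{lem:land}.
Let $\sigma^2$ be the sum of $\sigma_C^2$ over these components.
At the start of the interval, $\sigma^2\le n(2\eta)^2\le n/2$.
By Lemma~\ref{lem:contract} and \eqref{eq:eta}, each update made within the interval multiplies its conditional expectation by at most
\[
\bigl(\sqrt{1-p}+p/4\bigr)^2\le e^{-p/4}.
\]
An $\epsilon$-unresolved iteration in the interval has $\sigma^2>\epsilon^2/2$.
Condition on the history at the start of the interval.
By Markov's inequality, the probability that the iteration $u$ steps later is still in the interval and is $\epsilon$-unresolved is at most $n\epsilon^{-2}e^{-pu/4}$.
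The conditional expected number of $\epsilon$-unresolved iterations in the interval is thus at most
\[
\sum_{u\ge0}\min\{1,\,n\epsilon^{-2}e^{-pu/4}\}\le1+\frac4p\Bigl(1+\log\frac n{\epsilon^2}\Bigr).
\]
Sum over the intervals and add the $\calN_{2\eta}$ iterations outside them.
This gives
\[
\E\calN_\epsilon\le(\E\calN_{2\eta}+1)\Bigl(2+\frac4p\Bigl(1+\log\frac n{\epsilon^2}\Bigr)\Bigr).
\]
For $\epsilon\le1/2$, the last factor is at most $(2+4n+8\log(1/\epsilon))/p\le\Gamma\log(1/\epsilon)$.
Together with \eqref{eq:coarse}, this proves \eqref{eq:second}.
\qed

\subsection{Proposition~\ref{prop:lower}}

We use separate triples of curves that become unresolved at different times.
Let $\phi,\psi,\phi_1,\phi_2,\dots$ be orthonormal in $L^2([0,1])$.
For $k=1,\dots,\lfloor n/3\rfloor$, take
\[
a_k=\tfrac34\phi_k+\tfrac14\phi,\qquad
b_k=\tfrac34\phi_k-\tfrac14\phi,\qquad
c_k=\tfrac34\phi_k+\sqrt{1-\theta_k^2}\,\psi,
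\]
where $\theta_k\in(0,1/4)$ will be chosen below.
Place each remaining curve at $\frac34\phi_k$ for its own unused index $k$.
All the data lie within distance $1$ of $\psi/2$.
The planes $\frac34\phi_k+\operatorname{span}\{\phi,\psi\}$ are $\frac34\sqrt2>1$ apart, so every curve stays in its plane and different planes never interact.

Define $u_k(0)=1/4$.
If $a_k$ and $b_k$ share a subset at iteration $\nu$, set
\[
u_k(\nu+1)=u_k(\nu)\tanh\bigl(u_k(\nu)^2/h_\nu^2\bigr),
\]
and otherwise set $u_k(\nu+1)=u_k(\nu)$.
By \eqref{eq:update}, until $c_k$ has interacted with $a_k$ or $b_k$, it stays fixed and these two curves are at $\frac34\phi_k\pm u_k(\nu)\phi$.
Their squared distance from $c_k$ is then $1-\theta_k^2+u_k(\nu)^2$.

The process $u_k$ does not depend on $\theta_k$.
It is positive and nonincreasing, and it has finitely many possible values at each time.
Each meeting multiplies it by at most $\tanh(1/(16h_*^2))<1$, so it tends to zero almost surely.
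Thus $T_k=\min\{\nu:u_k(\nu)\le\theta_k\}$ is an almost surely finite stopping time, before which $c_k$ has no neighbor other than itself.

Let $S_k\ge T_k$ be the first iteration from $T_k$ on at which $c_k$ shares a subset with $a_k$ or $b_k$.
At all iterations in $[T_k,S_k]$, the distance between $a_k$ and $c_k$ lies in $[\sqrt{15}/4,1]$.
These iterations are $\epsilon$-unresolved for every $\epsilon\le1/2$.
Their number is geometrically distributed with mean at least $1/(2p)$.

Now choose the $\theta_k$ and integers $T\le t_0<t_1<\cdots$ inductively.
Given $t_{k-1}$, take $\theta_k>0$ smaller than every possible value of $u_k(t_{k-1})$, so that $T_k>t_{k-1}$ always.
By monotone convergence, there is $t_k>t_{k-1}$ such that the expected number of iterations in $[T_k,S_k]\cap(t_{k-1},t_k]$ is at least $1/(3p)$.
The intervals $(t_{k-1},t_k]$ are disjoint, so summing over $k$ gives the lower bound.
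The last assertion follows from $T<T_1<\infty$.
\qed

\subsection{The example in Remark~\ref{rmk:density}}\label{app:example}

Take $m=1$ and the kernel \eqref{eq:gauss}.
Write $w(r)=K_h(r)/K_h(0)$ and $\kappa=w(1)$, and choose an integer $M>4/(\kappa h^2)$.
On a line in $\Hs$, place one curve at each of $\pm1/2$, and $M$ curves at each of $\pm(1/2+2/M)$.
Note that $1-w(2/M)\le2/(M^2h^2)<\kappa/(2M)$.

The displacement of the curve at $1/2$ has the sign of $2w(2/M)-\kappa$, which is positive.
The $M$ curves to its right also remain to the right of $1/2$.
By symmetry, the two halves of the sample are more than $1$ apart after one iteration.
The sum $\sum_{i<j}w(r_{ij})$ therefore loses $\kappa$ from the central pair, while it gains at most $2M(1-w(2/M))<\kappa$ from all other pairs.
Hence the average surrogate density strictly decreases.

\end{document}
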